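# Noise level estimation for images with regions of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask how accurately the noise variance can be estimated in a piecewise constant image whose regions have arbitrary shape. The $n$ pixels are divided into known cells of $N$ pixels, each meeting at most $M<N$ regions. The gray levels are unrestricted, and the errors are independent and Gaussian. For fixed $M$ we show that the minimax relative error, in probability, is of order
$$\max_{1\le j\le M}\,(nN^{j-1})^{-1/\{j(2M+1-j)\}},$$
uniformly in $n$ and $N$. As the cells grow, the rate passes through $M$ regimes, from $n^{-1/\{M(M+1)\}}$ to the rate $n^{-1/(2M)}$ known for a single Gaussian mixture. For known variance, bounded images and $M\ge2$, the same expression gives the squared separation rate for testing whether every cell contains at most $M$ gray levels.

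**Keywords:** adaptive weights; variance estimation; incidental parameters; Gaussian mixtures; minimax rate; gray level distribution.

## 1 Introduction

The adaptive weights smoothing (AWS) of Polzehl and Spokoiny (2000) is designed for piecewise constant images whose regions may be disconnected and of complicated form. Every comparison it makes is calibrated by an estimate of the noise variance $\sigma^2$. That estimate is computed from differences of neighboring pixels, so it relies on a geometric regularity which the smoother itself does not assume. On a chessboard pattern of single pixels, both its mean square version and its quartile version grow without bound with the contrast.

Polzehl and Spokoiny report overestimation of the variance for complicated images. They also leave undecided whether the spikes in the gray level density of a restored image are real. This suggests asking how well structure and noise can be told apart if we know only that few regions are present locally. We answer this question for Gaussian noise.

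Difference-based estimates require smoothness or restrictions on the jumps, see Gasser et al. (1986), Hao et al. (2023) or Cunen and Hjort (2026). Treating the jumps as arbitrary mean shifts is expensive. If a fixed proportion of the observations is shifted, the optimal rate is logarithmic, see Comminges et al. (2021) and Kotekal and Gao (2024).

The closest results concern Gaussian mixtures, which correspond to images with $M$ gray levels altogether. Lindsay (1989) estimates the common variance by the first zero of a moment determinant. Wu and Yang (2020) prove that the optimal rate is $n^{-1/(2M)}$, and Bui (2026) treats multivariate mixtures. Trigonometric moment matrices are used by Pisarenko (1973) and, for the order of a mixture, by Dacunha-Castelle and Gassiat (1997) and Gassiat and Naulet (2026). These results concern one mixing distribution. An image, however, may contain a number of gray levels proportional to $n$.

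We therefore let every cell have its own $M$ levels. For $M=1$ this is the problem of Neyman and Scott (1948), where the incidental means do not affect the rate $n^{-1/2}$. For fixed $M\ge2$ the outcome is different, and to our knowledge it has not been studied. Up to $n^{1/M}$ cells cost nothing in rate. Beyond that point the rate deteriorates, and for cells of bounded size it is $n^{-1/\{M(M+1)\}}$.

Section 2 describes the estimate, and Section 3 gives matching upper and lower bounds. Section 4 applies the method to the question of spikes. All proofs are in the appendix.

### 1.1 Model

We observe
$$Y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $f_i=f(X_i)$ and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The design is divided into known cells $U_1,\dots,U_L$ of $N$ points each, so that $n=LN$. Its dimension plays no role. For $1\le M<N$ let
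$$\mathcal F_M=\{f:\ f\text{ takes at most }M\text{ values on each }U_l\}. \tag{2}$$
The values, their frequencies and their positions are unknown and may change from cell to cell. Put
$$\delta_M=\max_{1\le j\le M}\,(LN^{j})^{-1/\{j(2M+1-j)\}}. \tag{3}$$

For $N\le M$, condition (2) would be empty. Some knowledge of the error law is also necessary. Otherwise an image of independent random signs could be regarded as part of the noise.

## 2 Adaptively weighted determinants

### 2.1 Preliminaries

Write $\iota=\sqrt{-1}$ and $v(x)=(1,e^{\iota x},\dots,e^{\iota Mx})^\top$. For a set $I$ of design points and a trial variance $t\ge0$, define the Hermitian matrix
$$\widehat H_I(t)=\Big(e^{t(k-m)^2/2}\,\frac1{|I|}\sum_{i\in I}e^{\iota(k-m)Y_i}\Big)_{k,m=0}^M,\qquad \widehat H_\emptyset(t)=0 .$$
For $t=\sigma^2$ its expectation is $|I|^{-1}\sum_{i\in I}v(f_i)v(f_i)^*$. This matrix is singular if $I$ contains at most $M$ gray levels. For $t<\sigma^2$ the remaining noise acts as part of the image, and the expectation is positive definite. Following Lindsay's idea, we increase $t$ until singularity becomes plausible.

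Two difficulties arise when many cells are combined. First, the plug-in determinant is biased, and averaging over cells does not reduce the bias. We avoid it by computing different rows from different pixels. Second, the variance of the determinant depends strongly on the unknown contrasts. We therefore give each cell a data-driven weight, computed from a further set of pixels.

### 2.2 Parameters of the procedure

The procedure needs the cells, the number $M$ and a critical value $z\ge1$. The choice of $M$ is discussed in Section 3.3.

Let $N_0=\lfloor N/(M+2)\rfloor$. In each cell we draw disjoint subsets $J,I_0,\dots,I_M$ uniformly at random, with $|J|=N_0$ and $|I_k|=\max(1,N_0)$. The draws are independent of the data and of each other.

### 2.3 The procedure

**Scaling:** Take $M+1$ fixed pixels of $U_1$, and let $g$ be the smallest distance between two of their observations. Let $\omega$ be the power of two with $\omega g\in(1/2,1]$. Replace every $Y_i$ by $\omega Y_i$.

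**Initialization:** Compute
$$t_0=\min\{t\ge0:\ \lambda_{\min}(\widehat H_{U_1}(t))\le zN^{-1/2}\}.$$

**Adaptation:** In each cell let $\widehat H^\circ(t)$ be the matrix whose $k$th row is the $k$th row of $\widehat H_{I_k}(t)$. Put
$$T(t)=\frac{\operatorname{Re}\det\widehat H^\circ(t)}{\det\{\widehat H_J(t)^2+N^{-1}\mathrm{Id}\}^{1/2}},$$
and let $S(t)$ be the average of $T(t)$ over the $L$ cells.

**Stopping:** Set
$$\widehat t=\min\{t\ge t_0:\ S(t)\le zL^{-1/2}\},\qquad \widehat\sigma^2=\widehat t/\omega^2 .$$
If either minimum does not exist, set $\widehat\sigma^2=0$.

After scaling, the data enter only through trigonometric moments. For fixed $M$ these are computed in $O(n)$ operations.

## 3 Properties

The constants in the following propositions do not depend on $L$, $N$, $f$ or $\sigma$.

### 3.1 Accuracy of the estimate

**Proposition 3.1** *For every $M\ge1$ and $\gamma\in(0,1)$ there are $z$ and $C$ such that, for all $L\ge1$, $N>M$, $f\in\mathcal F_M$ and $\sigma>0$,*
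$$\mathbf P\big(1-C\delta_M\le\widehat\sigma^2/\sigma^2\le1\big)\ge1-\gamma .$$

In particular, overestimation has probability at most $\gamma$, however large the contrasts are. AWS uses $\widehat\sigma$ only through its products with the critical values of the adaptation and control steps. On the event above, these products lie between $1-C\delta_M$ and $1$ times their nominal values.

### 3.2 Optimality and the role of the cell size

**Proposition 3.2** *For every $M\ge1$ there is $c>0$ such that, for all $L\ge1$, $N>M$ and every possibly randomized estimate $\widetilde\sigma^2$,*
$$\sup\ \mathbf P\big(|\widetilde\sigma^2/\sigma^2-1|\ge c\,\delta_M\big)\ge1/3 .$$
*The supremum is over $f\in\mathcal F_M$ with $\max_i|f_i|\le1$ and over $\sigma^2\in[1/2,1]$.*

Thus $\delta_M$ is the minimax rate. If we write $N=n^\beta$, the $j$th term in (3) is $n^{-\{1+(j-1)\beta\}/\{j(2M+1-j)\}}$. Comparing consecutive terms shows that it is the largest for $\beta_j\le\beta\le\beta_{j-1}$, where
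$$\beta_j=\frac{2(M-j)}{2M+j(j-1)},\qquad j=0,\dots,M .$$
Hence all $M$ regimes occur. Table 1 lists the first cases.

| $M$ | range of $\beta$ | $\delta_M$ |
|---|---|---|
| 1 | $(0,1]$ | $n^{-1/2}$ |
| 2 | $(0,1/2]$ | $n^{-(1+\beta)/6}$ |
| 2 | $[1/2,1]$ | $n^{-1/4}$ |
| 3 | $(0,1/4]$ | $n^{-(1+2\beta)/12}$ |
| 3 | $[1/4,2/3]$ | $n^{-(1+\beta)/10}$ |
| 3 | $[2/3,1]$ | $n^{-1/6}$ |

Table 1: Minimax rates for cells of $n^\beta$ pixels.

An example with $M=2$ explains the loss. Take a standardized Bernoulli law with success probability $(1+3^{-1/2})/2$. Its fourth moment is 3, but it is skewed. Draw the pixels independently from this law and multiply them by $a$. Then reverse the sign of each cell with probability $1/2$, and add noise of variance $1-a^2$.

The skewness now cancels between cells, and only its square can be pooled. By Lemma A.5, for $a^2=c(nN)^{-1/6}$ with small $c$, the law of the data is within total variation $1/4$ of pure $\mathcal N(0,1)$ noise.

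The general proof uses moment-matching priors, as in Lepski et al. (1999), and quadrature rules, as in Wu and Yang (2020). The additional step is to make the quadrature rule random and to match *products* of its moments.

### 3.3 Unknown number of gray levels

Suppose that only an upper bound $M^*<N$ is known. We use the rule of Lepski (1990), which also underlies the control step of AWS. Let $\widehat\sigma_m^2$ be the estimate computed with $M=m$, and let $g$ be the distance from the scaling step for $M^*$. Let $\widehat M$ be the smallest $m\le M^*$ such that
$$|\widehat\sigma^2_m-\widehat\sigma^2_{m'}|\le\eta\,g^2\delta_{m'}\qquad\text{for all }m<m'\le M^* .$$

**Proposition 3.3** *For every $M^*$ and $\gamma\in(0,1)$ there are $z$, $\eta$ and $C$ such that, for all $M\le M^*<N$ and $f\in\mathcal F_M$,*
$$\mathbf P\big(|\widehat\sigma^2_{\widehat M}/\sigma^2-1|\le C\delta_M\big)\ge1-\gamma .$$

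## 4 An application to spikes in the gray level distribution

Now let $f$ be arbitrary and put
$$d_M^2(f)=\min_{f'\in\mathcal F_M}\frac1n\sum_{i=1}^n(f_i-f_i')^2 .$$
This is the mean squared spread of the true gray levels around the best $M$ spikes in each cell. If $\sigma$ is unknown, a Gaussian broadening of the spikes cannot be distinguished from additional noise. We therefore assume in this section that $\sigma$ is known, for instance from repeated recordings.

Fix $R\ge1$ and rescale the data by $\omega=1/(R\sigma)$, so that the noise variance becomes $R^{-2}$. We reject the hypothesis $f\in\mathcal F_M$ if
$$S(R^{-2})>zL^{-1/2}\qquad\text{or}\qquad\max_{l}\lambda_{\min}\big(\widehat H_{U_l}(R^{-2})\big)>z(L/N)^{1/2}. \tag{4}$$

**Proposition 4.1** *Let $M\ge2$, $R\ge1$ and $\gamma\in(0,1)$. There are $z,C,c>0$ such that the following holds for all $L\ge1$, $N>M$ and known $\sigma$.*

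*(a) The test (4) has level $\gamma$ on $\mathcal F_M$. It has power at least $1-\gamma$ at every $f$ with $\max_i|f_i|\le R\sigma$ and $d_M^2(f)\ge C\sigma^2\delta_M$.*

*(b) If $C$ is replaced by $c$ in this alternative, the maximal errors of the first and second kind of any test sum to at least $1/2$.*

Under these assumptions, spikes can be confirmed down to a width of order $\sigma\delta_M^{1/2}$. No method can confirm a smaller order of width uniformly, however sharp the spikes of a reconstruction may look.

## 5 Conclusions

Under Gaussian noise, a fixed bound on the number of regions per cell allows the variance to be estimated at a polynomial rate, with no conditions on shapes or contrasts. The exact rate is (3), and it also governs the test of Section 4.

We have not optimized the constants or studied the procedure numerically. Growing $M$ is not covered. The least favorable images have scattered regions of low contrast, so the lower bounds need not persist under geometric restrictions such as connectedness.

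## Appendix: Proofs

In Lemmas A.1–A.3 the scaling step is omitted and $0\le\sigma\le\kappa$. The constants $c,C>0$ depend only on $M$ and $\kappa$. We consider one cell $U$, on which $f$ is *arbitrary*.

Let $r=N^{-1/2}$, and let $Z$ be a vector of independent standard normal variables. Put
$$H[f]=\frac1N\sum_{i\in U}v(f_i)v(f_i)^*,\qquad H(s)=\mathbf E\,H[f+\sqrt s\,Z],\qquad D(s)=\det\{H(s)+r\,\mathrm{Id}\}.$$
Then $\mathbf E\widehat H_U(t)=H(s)$ with $s=\sigma^2-t$, and $s$ and $t$ will always be related in this way. Further, let
$$w[f]=\inf_{x_1,\dots,x_M\in\mathbb C}\frac1N\sum_{i\in U}\min\Big(1,\min_m|e^{\iota f_i}-x_m|^2\Big),$$
$$\psi(s)=\prod_{k=1}^M\min(1,\sqrt N\,s^k)=\min_{0\le j\le M}N^{j/2}s^{j(2M+1-j)/2}.$$
We have $j(2M+1-j)/2\ge M$ for $1\le j\le M$. Hence (3) gives, for $x\ge1$,
$$\psi(x\delta_M)\ge\min(1,x^ML^{-1/2}),\qquad \sqrt N(x\delta_M)^M\ge x^ML^{-1/2}. \tag{5}$$

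**Lemma A.1** *(a) The eigenvalues $\lambda_0\ge\dots\ge\lambda_M$ of $H[f]$ satisfy $\lambda_k\ge9^{-k}w[f]^k$.*

*(b) For every $\gamma'>0$ there is $c'=c'(M,\kappa,\gamma')>0$ such that $\mathbf P(w[f+\sqrt sZ]\ge c's)\ge1-\gamma'$ for $0<s\le\kappa^2$.*

**Proof.** (a) Let $\phi\ne0$ be a polynomial of degree at most $k$, with coefficient vector $u$, leading coefficient $\alpha$ and zeros $x_m$. Then $\|u\|\le|\alpha|\prod_m(1+|x_m|)$. For $|y|=1$ we have $1+|x_m|\le2+|y-x_m|$, and so
$$|y-x_m|\ge(1+|x_m|)\min(1,|y-x_m|)/3 .$$
Hence $|\phi(y)|\ge3^{-k}\|u\|\min(1,\min_m|y-x_m|)^k$. Jensen's inequality gives
$$u^\top H[f]\bar u=\frac1N\sum_{i\in U}|\phi(e^{\iota f_i})|^2\ge9^{-k}w[f]^k\|u\|^2 .$$
These vectors $u$ form a space of dimension $k+1$, so the min-max principle proves (a).

(b) Put $\vartheta=f+\sqrt sZ$, and form at least $N/(2M+2)$ disjoint groups of $M+1$ pixels. Call a group separated if its points $e^{\iota\vartheta_i}$ have mutual distances at least $c_1\sqrt s$. The density of $\vartheta_i-\vartheta_{i'}$ modulo $2\pi$ is at most $C/\sqrt s$. We can therefore choose $c_1\le1/\kappa$ so that each group fails to be separated with probability at most $\gamma'/2$.

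By Markov's inequality, at least half of the groups are separated with probability at least $1-\gamma'$. For any $x_1,\dots,x_M$, a separated group contains a point at distance at least $c_1\sqrt s/2$ from all of them. On this event $w[\vartheta]\ge c_1^2s/\{16(M+1)\}$. □

Let $\zeta$ be the smallest number such that $\widehat H^\circ(t)$, $\widehat H_J(t)$ and $\widehat H_U(t)$ are all within $r\zeta$ of $H(s)$ in operator norm, for all $t\in[0,\sigma^2]$.

**Lemma A.2** *We have $\mathbf P(\zeta>x)\le Ce^{-cx^2}$ for $x>0$. For $t\in[0,\sigma^2]$,*
$$\mathbf E\,T(t)^2+s^2\,\mathbf E\,T'(t)^2\le C .$$

**Proof.** For $I\neq\emptyset$, the $(k,m)$ entry of $\widehat H_I(t)-H(s)$ is the bounded factor $e^{t(k-m)^2/2}$ times
$$\frac1{|I|}\sum_{i\in I}e^{\iota(k-m)Y_i}-\frac1N\sum_{i\in U}\mathbf Ee^{\iota(k-m)Y_i}.$$
This difference does not depend on $t$. Each nonempty set used is a uniform random subset of size at least $N/(2M+4)$. We apply the inequality of Hoeffding (1963) to the noise given $I$, and its version for sampling without replacement to $I$. This proves the tail bound. If $J=\emptyset$, then $N=M+1$ and the contribution of $J$ is bounded.

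Write $T=P/Q^{1/2}$, where $P=\operatorname{Re}\det\widehat H^\circ$ and $Q=\det(\widehat H_J^2+r^2\mathrm{Id})$. Let $\lambda_k$ be the ordered eigenvalues of $H(s)$ and $\mu_k$ those of $\widehat H_J(t)$. By Weyl's inequalities, the singular values of $\widehat H^\circ(t)$ are at most $\lambda_k+r\zeta$, and $|\mu_k-\lambda_k|\le r\zeta$. The ratio of $(\mu_k^2+r^2)^{1/2}$ to $\lambda_k+r$, and its inverse, are therefore at most $2(1+\zeta)$. With $W=\{2(1+\zeta)\}^{M+1}$ we obtain
$$|P(t)|\le WD(s),\qquad W^{-1}D(s)\le Q(t)^{1/2}\le WD(s). \tag{6}$$

The function $D$ is nondecreasing. Indeed, $H(s+s')=\mathbf E\Lambda H(s)\Lambda^*$ for the unitary matrix $\Lambda=\operatorname{diag}v(\sqrt{s'}Z_1)$, and $\log\det$ is concave. Consequently $|P|\le WD(s)$ and $Q\le W^2D(s)^2$ on the whole interval $[t,\sigma^2]$.

Both $P$ and $Q$ are real polynomials in $e^{t/2}$, with degree bounded in terms of $M$. Markov's polynomial inequality states that $\sup|\phi'|\le2(\deg\phi)^2\ell^{-1}\sup|\phi|$ on an interval of length $\ell$. We apply it on $[e^{t/2},e^{\sigma^2/2}]$, whose length is at least $e^{t/2}s/2$. This gives
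$$s|P'(t)|\le CWD(s),\qquad s|Q'(t)|\le CW^2D(s)^2 .$$
Together with (6), it follows that $|T(t)|+s|T'(t)|\le CW^6$. □

**Lemma A.3** *(a) We have $\mathbf ET(\sigma^2)\ge c\,\psi(w[f])$. If $f$ takes at most $M$ values on $U$, then $\mathbf ET(\sigma^2)=0$.*

*(b) For $0\le t<\sigma^2$ we have $\mathbf ET(t)\ge c\,\psi(s)$ and $\lambda_{\min}(H(s))\ge cs^M$.*

**Proof.** (a) Let $V=U\setminus J$ and $H_V=|V|^{-1}\sum_{i\in V}v(f_i)v(f_i)^*$. Put
$$\Delta(i_0,\dots,i_M)=\det\big(e^{\iota(k-m)f_{i_k}}\big)_{k,m=0}^M .$$
Condition on $J$ and on the observations in $J$. This fixes $Q$. The rows of $\widehat H^\circ$ use disjoint pixels. By multilinearity, the conditional mean of $\det\widehat H^\circ(\sigma^2)$ is therefore the average of $\Delta$ over ordered tuples of distinct elements of $V$.

The determinant $\Delta$ vanishes if two indices coincide, and its average over all of $V^{M+1}$ is $\det H_V$. The conditional mean thus equals $\tau\det H_V$, where
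$$\tau=\frac{|V|^{M+1}}{|V|(|V|-1)\cdots(|V|-M)}\in[1,C].$$
Hence $\mathbf ET(\sigma^2)=\mathbf E\{\tau\det H_V/Q(\sigma^2)^{1/2}\}$. This is zero if $f$ takes at most $M$ values.

Without conditioning, the same argument identifies $\mathbf E\,\tau\det H_V$ with the average of $\Delta$ over distinct tuples in $U$. This average is at least $\det H[f]$. Also $0\preceq H_V\preceq2H[f]$, since $|V|\ge N/2$. Therefore $0\le\tau\det H_V\le C\det H[f]$.

By Lemma A.2 there is a constant $C'$ such that the event $\{\zeta\le C'\}$ contributes at least $\frac12\det H[f]$ to $\mathbf E\,\tau\det H_V$. Using (6) and Lemma A.1(a), we get
$$\mathbf ET(\sigma^2)\ge c\,\frac{\det H[f]}{D(0)}=c\prod_{k=0}^M\frac{\lambda_k}{\lambda_k+r}\ge c\,\psi(w[f]),$$
where $\lambda_k$ now denotes the eigenvalues of $H[f]$.

(b) Represent the data as $\vartheta=f+\sqrt sZ$ plus independent noise of variance $t$. Applying (a) conditionally on $Z$ gives $\mathbf ET(t)\ge c\,\mathbf E\psi(w[\vartheta])$. Moreover,
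$$\lambda_{\min}(H(s))\ge\mathbf E\lambda_{\min}(H[\vartheta])\ge9^{-M}\mathbf Ew[\vartheta]^M .$$
Both assertions now follow from Lemma A.1(b) with $\gamma'=1/2$. □

**Proof of Proposition 3.1.** Two of the $M+1$ observations that define $g$ have the same mean. Every difference between two of them has density at most $1/\sigma$. Hence there is $\kappa=\kappa(M,\gamma)$ such that
$$\mathbf P(\kappa^{-1}\le g/\sigma\le\kappa)\ge1-\gamma/2 . \tag{7}$$
On this event $\omega\sigma\in[1/(2\kappa),\kappa]$, which leaves a bounded number of deterministic values for $\omega$. By a union bound it suffices to treat each of these values, with a failure probability $\gamma_1=\gamma_1(M,\gamma)$. We may thus assume $\omega=1$ and $\sigma\in[1/(2\kappa),\kappa]$.

By Lemmas A.2 and A.3(a), $S(\sigma^2)$ has mean zero and variance at most $C/L$. Fix $z$ so large that, with probability at least $1-\gamma_1/2$,
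$$S(\sigma^2)\le zL^{-1/2}\quad\text{and}\quad\zeta\le z\text{ in the first cell}. \tag{8}$$
The matrix $H(0)$ is singular, so (8) implies $t_0\le\widehat t\le\sigma^2$. It also implies $\lambda_{\min}(H(\sigma^2-t_0))\le2zr$ in the first cell. By Lemma A.3(b), for some $C_1\ge1$,
$$\sigma^2-t_0\le\bar s:=\min\{\sigma^2,(C_1zr)^{1/M}\}.$$

Let $s=x\delta_M\le\bar s$ with $x\ge1$. The second inequality in (5) shows that $x^ML^{-1/2}\le C_1z$. The first inequality and Lemma A.3(b) then give
$$\mathbf ES(t)\ge c_2\,xL^{-1/2}, \tag{9}$$
where $c_2>0$ may depend on $z$.

Let $A\ge1$. Cover the possibly empty range $[A\delta_M,\bar s]$ by the intervals
$$B_k=[2^kA\delta_M,2^{k+1}A\delta_M]\cap(0,\bar s],\qquad k\ge0 .$$
Put $F(s)=S(\sigma^2-s)-\mathbf ES(\sigma^2-s)$. The cells are independent, so Lemma A.2 gives $\mathbf E|F(s)|+s\,\mathbf E|F'(s)|\le CL^{-1/2}$. The supremum of $|F|$ on $B_k$ is at most its value at the left end point plus $\int_{B_k}|F'|$. Its expectation is therefore at most $CL^{-1/2}$, and
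$$\mathbf P\Big(\sup_{B_k}|F|>\tfrac12c_22^kAL^{-1/2}\text{ for some }k\Big)\le\frac{C}{c_2A}.$$

Choose $A$ so that this probability is at most $\gamma_1/2$ and $c_2A/2>z$. Outside this event, (9) gives $S(t)>zL^{-1/2}$ for all $s\in[A\delta_M,\bar s]$. Together with (8) this yields $0\le\sigma^2-\widehat t\le A\delta_M$. Dividing by $\sigma^2\ge1/(4\kappa^2)$ completes the proof. □

For the lower bounds, fix $j\in\{1,\dots,M\}$ and put $p=2M+1-j$. Let $\Phi$ be the standard normal law and $\mathrm{He}_k$ its monic orthogonal polynomials. For a law $\Gamma$ write $e_k(\Gamma)=\int\mathrm{He}_k\,d\Gamma$.

We use the quadrature rules of quasi-orthogonal polynomials, see Shohat (1937). For $b\in\mathbb R^{j-1}$ let
$$P_b=\mathrm{He}_M+b_1\mathrm{He}_{M-1}+\dots+b_{j-1}\mathrm{He}_{M-j+1}.$$
Let $\Gamma_b$ be the interpolatory quadrature rule for $\Phi$ whose nodes are the zeros of $P_b$. For $b=0$ this is the Gauss–Hermite rule, which has simple real nodes and positive weights. By continuity, on a small closed ball $\mathcal B$ around $0$, each $\Gamma_b$ is a probability law with $M$ atoms in a fixed interval $[-R_0,R_0]$.

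Let $G$ be the quotient in the division of $\mathrm{He}_k$ by $P_b$. The rule integrates the remainder exactly, so for $k\ge1$
$$e_k(b):=e_k(\Gamma_b)=-\int P_b\,G\,d\Phi. \tag{10}$$
This is a polynomial in $b$. It vanishes for $k<p$, because then $\deg G\le M-j$.

**Lemma A.4** *The products $e_{k_1}(b)\cdots e_{k_l}(b)$ with $0\le l<j$ and $p\le k_1\le\dots\le k_l$ are linearly independent polynomials. The empty product is 1.*

**Proof.** We may assume $j\ge2$. Give $b_i$ the weight $i$, and give the argument $x$ of $P_b$ the weight 1. The top part of a polynomial is the sum of its terms of largest weight. Define $h_m(b)$ by
$$\sum_{m\ge0}h_my^m=(1+b_1y+\dots+b_{j-1}y^{j-1})^{-1}.$$

Let $k\ge p$. Long division shows that $G$ has weight $k-M$. Its top part is the quotient of $x^k$ by $x^M+b_1x^{M-1}+\dots+b_{j-1}x^{M-j+1}$. Thus the coefficient $G_m$ of $x^m$ in $G$ has top part $h_{k-M-m}$. With $b_0=1$, formula (10) reads
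$$e_k=-\sum_{i=0}^{j-1}\ \sum_{m\ge M-i}b_i\,G_m\int x^m\,\mathrm{He}_{M-i}\,d\Phi .$$
The term $(i,m)$ has weight at most $i+k-M-m$. This bound is largest only for $i=j-1$ and $m=M-j+1$. Hence the top part of $e_k$ is
$$-(M-j+1)!\;b_{j-1}\,h_{k-p}.$$

Up to nonzero constants, the products therefore have the top parts $b_{j-1}^{\,l}h_\nu$. Here $\nu$ runs over the partitions with at most $l$ parts, and $h_\nu=\prod_ih_{\nu_i}$. It suffices to prove that these top parts are linearly independent.

If we write $1+\sum_ib_iy^i=\prod_{i=1}^{j-1}(1-\xi_iy)$, the $h_m$ become the complete homogeneous symmetric polynomials in $\xi_1,\dots,\xi_{j-1}$. We use the standard fact that, in $q$ variables, the $h_\nu$ with at most $q$ parts are linearly independent. It holds because their expansion in the Schur polynomials with at most $q$ parts is unitriangular, see Macdonald (1995, Sections I.3 and I.6).

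Suppose that there is a nontrivial relation, and let $l$ be the smallest exponent that occurs in it. Divide by $b_{j-1}^l$. If $l=j-1$, this contradicts the fact with $q=j-1$. If $l\le j-2$, set $b_{j-1}=0$. What remains is a nontrivial relation among the $h_\nu$ with at most $l$ parts, in $q=j-2$ variables. This is again impossible. □

Consider priors $\mu_0,\mu_1$ on probability laws $\Gamma$ on $[-R_0,R_0]$ that satisfy $e_k(\Gamma)=0$ for $1\le k<p$. Let $\rho\in[0,1)$, $a_0=a$ and $a_1=\rho a$. Under hypothesis $h\in\{0,1\}$ the cells are generated independently in three steps:

1. Draw $\Gamma$ from $\mu_h$.
2. Draw $N$ independent values from $\Gamma$ and multiply them by $a_h$.
3. Add Gaussian noise of variance $\sigma_h^2=1-a_h^2$.

Let $\mathbf P_h$ be the resulting law of the data, and write $|k|=k_1+\dots+k_l$.

**Lemma A.5** *Suppose that*
$$\int e_{k_1}\cdots e_{k_l}\,d\mu_0=\rho^{|k|}\int e_{k_1}\cdots e_{k_l}\,d\mu_1 \tag{11}$$
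*whenever $1\le l<j$, all $k_i\ge p$ and $|k|<jp$. Let $a^2=c_0(LN^j)^{-1/(jp)}$. If $c_0$ is small enough, depending only on $M$ and $R_0$, then $\mathbf P_0$ and $\mathbf P_1$ have total variation distance at most $1/4$.*

**Proof.** Let $c_0\le1/16$, so that $a\le1/4$ and $Na^{2p}\le1$. Densities and norms are taken with respect to $\Phi$ or $\Phi^{\otimes N}$. By Mehler's formula, the density of one observation given $\Gamma$ is
$$q(y)=1+\sum_{k\ge p}a_h^k\,e_k(\Gamma)\,\mathrm{He}_k(y)/k! .$$

We use two known inequalities.

- Cramér's bound is $|\mathrm{He}_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$, see Abramowitz and Stegun (1964, 22.14.17). It gives $|e_k(\Gamma)|\le C_0\sqrt{k!}$.
- The hypercontractive inequality of Nelson (1973) gives $\|F\|_4^2\le\sum_m3^m\|F_m\|_2^2$, where $F_m$ is the Hermite component of $F$ of total degree $m$.

Let $\bar q_0,\bar q_1$ be the densities of one cell, and put $\theta=3a^2$. Let $\Delta_k$ be the difference of the two sides of (11), for any tuple with all $k_i\ge p$. Then $\Delta_k^2\le4C_0^{2l}\prod_ik_i!$. Expanding the product over the pixels gives
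$$\|\bar q_0-\bar q_1\|_4^2\le\sum_{l\ge1}\binom Nl\sum_{k_1,\dots,k_l\ge p}\frac{\theta^{|k|}\Delta_k^2}{k_1!\cdots k_l!}.$$
For $l<j$ only tuples with $|k|\ge jp$ contribute, and their total is at most $CN^j\theta^{jp}$. The terms with $l\ge j$ sum to at most $4\sum_{l\ge j}(2C_0^2N\theta^p)^l/l!$. Hence
$$\|\bar q_0-\bar q_1\|_4^2\le C(Na^{2p})^j. \tag{12}$$

Next write $q=1+u$. Then $\int u\,d\Phi=0$, and the same two inequalities give $\|u\|_4^2\le Ca^{2p}$. The explicit form of the Gaussian density gives $q(y)\ge\exp(-y^2/30-C|y|-C)$, so that $\|1/q\|_4\le C$. The identity
$$q^{-2}=1-2u+u^2(q^{-2}+2q^{-1})$$
and the Cauchy–Schwarz inequality now yield $\int q^{-2}d\Phi\le1+Ca^{2p}$, uniformly in $\Gamma$. By Jensen's inequality,
$$\|1/\bar q_1\|_2^2\le(1+Ca^{2p})^N\le C .$$

The $\chi^2$ divergence for one cell is at most $\|\bar q_0-\bar q_1\|_4^2\,\|1/\bar q_1\|_2$. By (12) and the independence of the cells,
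$$1+\chi^2(\mathbf P_0,\mathbf P_1)\le\exp\{CL(Na^{2p})^j\}=\exp(Cc_0^{jp}).$$
The assertion follows for small $c_0$. □

**Proof of Proposition 3.2.** Choose $j$ to attain the maximum in (3), so that $a^2=c_0\delta_M$. We construct priors on the laws $\Gamma_b$ that satisfy (11).

For $j=1$ there is no condition. We take $\rho=0$ and concentrate both priors on the Gauss–Hermite rule.

For $j\ge2$ let $\mu_1$ be uniform on $\mathcal B$. Let $\mathcal E$ consist of the constant 1 and the finitely many distinct products in (11). By Lemma A.4, their Gram matrix in $L^2(\mu_1)$ is invertible. Hence there is a unique $\varphi_\rho$ in the span of $\mathcal E$ with
$$\int F\varphi_\rho\,d\mu_1=(\rho^{|k|}-1)\int F\,d\mu_1\qquad\text{for all }F=e_{k_1}\cdots e_{k_l}\in\mathcal E .$$
In particular $\int\varphi_\rho\,d\mu_1=0$. As $\rho\to1$, the function $\varphi_\rho$ tends to zero uniformly on $\mathcal B$. Fix $\rho\in(0,1)$ with $|\varphi_\rho|\le1$. Then $d\mu_0=(1+\varphi_\rho)\,d\mu_1$ is a prior satisfying (11). This construction depends only on $M$ and $j$.

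Under both hypotheses $f\in\mathcal F_M$. For small $c_0$ we also have $\max_i|f_i|\le1/4$ and $\sigma_h^2\in[1/2,1]$. The two variances differ by
$$s=(1-\rho^2)c_0\delta_M .$$
An estimate with error less than $s/2$ identifies the hypothesis. By Lemma A.5, this fails with probability at least $3/8$ under one of the two priors. Since $\sigma_h^2\le1$, the relative error is at least as large as the absolute error. □

**Proof of Proposition 3.3.** The classes $\mathcal F_m$ and the numbers $\delta_m$ are nondecreasing in $m$. We apply Proposition 3.1 with error probability $\gamma/(2M^*)$. Its proof allows any sufficiently large fixed $z$, so one $z$ serves for all $m$. Together with (7), we get with probability at least $1-\gamma$ that
$$\kappa^{-1}\le g/\sigma\le\kappa\qquad\text{and}\qquad|\widehat\sigma_m^2-\sigma^2|\le C\sigma^2\delta_m\quad\text{for }M\le m\le M^* .$$
For $\eta=2C\kappa^2$ this implies $\widehat M\le M$. Hence
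$$|\widehat\sigma^2_{\widehat M}-\sigma^2|\le\eta g^2\delta_M+C\sigma^2\delta_M\le(\eta\kappa^2+C)\sigma^2\delta_M .\qquad\square$$

**Proof of Proposition 4.1.** (a) We work with the rescaled data and use an index $l$ for the cell. Let $f\in\mathcal F_M$. The first event in (4) has probability at most $C/z^2$ by Lemmas A.2 and A.3(a). The second implies $\max_l\zeta_l>z\sqrt L$, which also has probability at most $C/z^2$. We fix $z$ so that the level is at most $\gamma$.

Under the alternative, the rescaled image satisfies $|f_i|\le1$. For $x\in\mathbb C$ let $e^{\iota y}$, $|y|\le1$, be a nearest point to $x$ on the corresponding arc. Then $|e^{\iota f_i}-e^{\iota y}|\le2|e^{\iota f_i}-x|$, and so
$$|f_i-y|\le\pi\min(1,|e^{\iota f_i}-x|).$$
Consequently the average of the $w_l[f]$ is at least $\pi^{-2}d_M^2(f)$. Write $w_l[f]=x_l\delta_M$. By choosing $C$ in the proposition large, we can ensure that the average of the $x_l$ is at least any prescribed $A\ge2$.

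Suppose first that $x_l\ge(AL)^{1/2}$ for some $l$. Since $M\ge2$, Lemma A.1(a) and (5) give
$$\sqrt N\,\lambda_{\min}\big(\widehat H_{U_l}(R^{-2})\big)\ge9^{-M}A\sqrt L-\zeta_l .$$
For large $A$, the second event in (4) then has probability at least $1-\gamma$.

Otherwise all $x_l<(AL)^{1/2}$. Then (5) gives $\psi(w_l[f])\ge x_l(AL)^{-1/2}$ whenever $x_l\ge1$. By Lemma A.3(a),
$$\mathbf ES(R^{-2})\ge c(A-1)A^{-1/2}L^{-1/2}.$$
The variance of $S(R^{-2})$ is at most $C/L$. For large $A$, the first event in (4) therefore has probability at least $1-\gamma$.

(b) We use the hypotheses from the proof of Proposition 3.2. By scaling we may assume $\sigma=\sigma_0$. Under $\mathbf P_1$, regard the data as the image $\vartheta=f+\sqrt sZ$ observed with noise variance $\sigma_0^2$.

We have $s\le c_0\delta_M\le c_0n^{-1/\{M(M+1)\}}$. For small $c_0$, a union bound thus gives $\max_i|\vartheta_i|\le1/2\le R\sigma_0$ with probability at least $7/8$, uniformly in $n$.

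Since $|e^{\iota x}-e^{\iota y}|\le|x-y|$, the quantity $d_M^2(\vartheta)$ is at least the average of the $w_l[\vartheta]$. Lemma A.1(b) with $\gamma'=1/16$ and Markov's inequality give $d_M^2(\vartheta)\ge c's/2$ with probability at least $7/8$.

For a suitable $c$, the image $\vartheta$ therefore belongs to the alternative with probability at least $3/4$. By Lemma A.5, the two maximal errors of any test sum to at least $1-1/4-1/4=1/2$. □
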